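\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\def\P{{\mathbb P}} \def\E{{\mathbb E}} \def\R{{\mathbb R}}
\def\d{\mathrm{d}} \def\eps{\varepsilon}
\def\RR{\mathcal{R}} \def\KK{\mathcal{K}} \def\TT{\mathcal{T}} \def\CC{\mathcal{C}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Problem}{Problem}

\title{The price of discrete observations in L\'evy-type drift change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Krawiec and Palmowski studied Bayesian drift change detection for a multivariate jump-diffusion with a general prior, and applied a discretized rule to annual life tables. We determine how much is lost, in the worst case over priors and delay costs, when the process is seen only at multiples of $h$. We assume a nondegenerate Gaussian part, integrable compound Poisson jumps and finite positive Kullback--Leibler rates. The loss, measured in units of delay, is finite if and only if the change is an Esscher transform, as it is in their model. It is then at most $2h$, and at most $5h/4$ if there are no jumps. Neither constant can be lowered. For each Esscher model the loss is $(\kappa+o(1))h$ as $h\to\infty$, where $\kappa\in(1,2)$ is given by a convex minimization of the cumulant function. In the same limit, the worst-case loss of their Generalized Shiryaev--Roberts statistic has a strictly larger constant, whatever thresholds are used.
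\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the Bayesian disorder problem of Shiryaev \cite{Sh63} a process changes its law at a random time $\theta$, and one looks for an alarm time $\tau$ minimizing
\[
\RR(\tau)=\P(\tau<\theta)+c\,\E(\tau-\theta)^+ .
\]
Krawiec and Palmowski \cite{KP}, extending \cite{KPP}, treat this problem for a multivariate jump-diffusion and a general $0$-modified continuous prior. Their post-change law is an exponential (Esscher) transform of the pre-change law. Their optimal rule uses the whole path, but their data are annual, so they pass to a discrete Generalized Shiryaev--Roberts (GSR) statistic. This raises two questions. How close can any rule based on such data come to the continuous-time optimum? And does the GSR statistic come that close?

Discretely observed disorder problems have been studied mainly for the exponential prior. Dayanik \cite{Day} found the optimal rule for a Wiener process observed at fixed epochs; see Brown and Zacks \cite{BZ} for the Poisson case. Bayraktar and Kravitz \cite{BK} proved that the value of the Wiener problem converges to Shiryaev's value as the step $h$ tends to zero. For a class of discounted stopping problems, Dupuis and Wang \cite{DW} showed that restricting a diffusion to stop on a grid costs a model-dependent multiple of $h$ as $h\to0$; there the state is observed exactly at the grid points. Figueroa-L\'opez and \'Olafsson \cite{FO} used a passage to the limit $h\to0$ to prove the minimax optimality of CUSUM for L\'evy processes. First-order asymptotics for rare false alarms are due to Tartakovsky and Veeravalli \cite{TV} in discrete time and to Baron and Tartakovsky \cite{BT} in continuous time. For an Esscher change the two first-order terms coincide, so they do not show the loss. We know of no earlier sharp bound on the loss that is uniform in the prior, the cost and the signal.

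The {\it first goal} of this paper is to find such bounds. Let $V^*$ be the minimal risk under continuous observation and $V_h$ the minimal risk when only $X_h,X_{2h},\ldots$ are seen. We call
\[
\Pi(h)=\sup_{G,\,c}\frac{V_h-V^*}{c}
\]
the price of sampling; here $G$ is the prior. For the jump-diffusions of Section \ref{sec:model} we prove, for every $h>0$, that
\[
\Pi(h)\le \tfrac54h\ \text{ without jumps},\qquad \Pi(h)\le 2h\ \text{ for an Esscher change},\qquad \Pi(h)=\infty\ \text{ otherwise}.
\]
Thus the Esscher assumption of \cite{KP} is exactly the condition under which the continuous-time value can be reached from discrete data up to a bounded delay. Both constants are sharp. In fact we identify $\lim_{h\to\infty}\Pi(h)/h$ for every Esscher model. The limit always exceeds $1$, so sampling costs more than waiting for the next observation. The excess comes from the sampling interval that contains the change, whose increment mixes the two regimes.

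The {\it method} is to compare the sampled problem with a continuously observed one in which the change point is moved forward inside its sampling interval. Several ingredients are known. Pathwise monotonicity of Shiryaev's statistic was used for robustness questions by Ekstr\"om and Vaicenavicius \cite{EV}. We also use the maximality of comonotone sums in convex order \cite{MN}, the link between exponential families and sufficiency of the last observation \cite{KS}, and change of measure arguments in the manner of Lai \cite{Lai}.

The {\it second goal} is to compare the GSR statistic with this benchmark. We show that for large $h$ it falls short in every Esscher model, even with the best time-dependent thresholds. For Brownian motion its constant is at least $2$ rather than $5/4$. With exponential jumps its constant can be arbitrarily large.

Section \ref{sec:model} contains the model and the main theorems. Section \ref{sec:gsr} deals with the discrete statistics. Examples are given in Section \ref{sec:ex} and consequences for life tables in Section \ref{sec:mort}. The proofs are collected in Section \ref{sec:proofs}.

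\section{Model and main results}\label{sec:model}

For $i\in\{\infty,0\}$ let
\[
X^i_t=\sigma W^i_t+b^it+N^i_t
\]
be independent L\'evy processes in $\R^d$. We assume that
\begin{itemize}
\item $W^i$ is a standard Brownian motion and $\Sigma=\sigma\sigma^T$ is invertible;
\item $N^i$ is a compound Poisson process, independent of $W^i$, whose L\'evy measure $\nu^i$ has total mass $\mu^i$ and a finite first moment;
\item $\nu^0$ and $\nu^\infty$ are equivalent (both may vanish).
\end{itemize}
Subtracting a known drift, we normalize $\E X^\infty_1=0$, and we put $r=\E X^0_1$.

Let $\P^{(s)}$ be the law of $X_t=X^\infty_{t\wedge s}+X^0_{(t-s)^+}$, and write $\P^0$ and $\P^\infty$ for $s=0$ and $s=\infty$. Under $\P$ the change point $\theta$ has an arbitrary distribution function $G$ on $[0,\infty)$, and given $\theta=s$ the observed process $X$ has law $\P^{(s)}$.

Put $z=\Sigma^{-1}(b^0-b^\infty)$, $B=z\cdot\Sigma z$ and $\varphi=\log(\d\nu^0/\d\nu^\infty)$. By \cite[Sec.~33]{Sato}, the density of $\P^{(s)}$ with respect to $\P^\infty$ up to time $t$ is $L_t/L_{s\wedge t}$, where $L_t=e^{Y_t}$ and
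\begin{equation}\label{Y}
Y_t=z\cdot X_t-Kt+\sum_{s\le t}\big(\varphi(\Delta X_s)-z\cdot\Delta X_s\big),\qquad K=z\cdot b^\infty+\tfrac12B+\mu^0-\mu^\infty .
\end{equation}
The sum runs over the jump times. Throughout we assume that the Kullback--Leibler rates
\[
I=\E^0Y_1,\qquad J=-\E^\infty Y_1
\]
are positive and finite. The model is an {\it Esscher model} if
\begin{equation}\label{E}
\nu^0(\d y)=e^{z\cdot y}\nu^\infty(\d y).
\end{equation}
This is the condition imposed in \cite{KP}, and it holds trivially without jumps. Let $\Lambda(u)=\log\E^\infty e^{u\cdot X_1}$. Under \eqref{E},
\[
Y_t=z\cdot X_t-\Lambda(z)t,\qquad J=\Lambda(z),\qquad I+J=z\cdot r,
\]
and the assumption on $I$ and $J$ means only that $z\ne0$.

We compare three infima of the risk $\RR$:
\begin{itemize}
\item $V^*$, over all stopping times of $X$;
\item $V_h$, over the stopping times of the filtration $\sigma(X_{kh}:kh\le t)$, $t\geq 0$, so that alarms between observations are allowed, as in \cite{Day};
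\item $\overline V_h$, over those of the latter that take values in $\{0,h,2h,\ldots\}$.
\end{itemize}
Clearly $V^*\le V_h\le\overline V_h$.

\begin{Problem}
For a given model and step $h$, evaluate
\[
\Pi(h)=\sup_{G,\,c>0}\frac{V_h-V^*}{c}\qquad\text{and}\qquad\overline\Pi(h)=\sup_{G,\,c>0}\frac{\overline V_h-V^*}{c}.
\]
\end{Problem}

\begin{Thm}\label{thm1}
Let $h>0$.
\begin{enumerate}
\item[(a)] If \eqref{E} holds, then $\overline V_h\le V^*+2ch$ for all $G$ and $c$.
\item[(b)] If there are no jumps, then $\overline V_h\le V^*+\frac54ch$ for all $G$ and $c$.
\item[(c)] If \eqref{E} fails and $1-G(t)=(1-x)e^{-\lambda t}$ with $x\in[0,1)$ and $\lambda>0$, then
\[
\liminf_{c\downarrow0}\frac{V_h-V^*}{c\log(1/c)}>0 .
\]
\end{enumerate}
In particular, $\Pi(h)<\infty$ if and only if \eqref{E} holds.
\end{Thm}

For an Esscher model define
\begin{equation}\label{kappa}
\kappa=1+\frac1I\min\{\Lambda(u):\ u\in\R^d,\ u\cdot r=I\}.
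\end{equation}
The minimum is attained and positive, because $\Lambda$ is lower semicontinuous and $\Lambda(u)\ge\frac12u\cdot\Sigma u$. Taking $u=Iz/(I+J)$ and using convexity, we get
\begin{equation}\label{kappabounds}
1<\kappa\le1+\frac{J}{I+J}<2 .
\end{equation}

\begin{Thm}\label{thm2}
In every Esscher model,
\[
\lim_{h\to\infty}\frac{\Pi(h)}h=\lim_{h\to\infty}\frac{\overline\Pi(h)}h=\kappa .
\]
The limits are unchanged if the priors are required to be smooth on $[0,\infty)$ with $G(0)>0$ and $G'(0)>0$, so that they belong to the class considered in \cite{KP}.
\end{Thm}

For $a>0$, replacing $X_t$ by $X_{at}$ multiplies $\Lambda$, $r$, $I$ and $J$ by $a$. It preserves \eqref{E}, $\kappa$ and $J/I$, and sampling the new process at step $h$ amounts to sampling the old one at step $ah$. Hence $h\to\infty$ can also be read as a growing signal at a fixed step. Together with the examples of Section \ref{sec:ex} this gives the following.

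\begin{Cor}\label{cor1}
Fix $h>0$. The supremum of $\Pi(h)$ over models without jumps equals $\frac54h$, and its supremum over Esscher models equals $2h$. This is true already for $d=1$, and also for $\overline\Pi(h)$.
\end{Cor}

We do not determine $\Pi(h)$ exactly for a fixed Esscher model and a finite $h$.

\section{Shiryaev--Roberts statistics for sampled data}\label{sec:gsr}

In this section we assume \eqref{E}. Consider a bounded change point $\zeta$ and a step $\delta>0$. Let $U_\delta(\zeta)$ be the minimal risk when the whole path is observed but the alarm must be a multiple of $\delta$. Put $\CC_k=(k\delta,(k+1)\delta]$, let $G_k$ be the restriction of the law of $\zeta-k\delta$ to $(0,\delta]$, and set
\[
a_k=\P(\zeta>k\delta),\qquad q_k=c\int(\delta-s)\,G_k(\d s),\qquad Z_k=\int\frac{L_\delta}{L_s}\,G_k(\d s),\qquad \widehat Z_k=\int\ell_s(X_\delta)\,G_k(\d s),
\]
where $\ell_s(X_\delta)=\E^\infty[L_\delta/L_s\mid X_\delta]$. The statistics for complete and for sampled data are
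\[
\psi_k=\int_{[0,k\delta]}\frac{L_{k\delta}}{L_s}\,\P(\zeta\in\d s),\qquad \widehat\psi_k=\E^\infty[\psi_k\mid X_\delta,\ldots,X_{k\delta}].
\]
By \eqref{E} we have $\ell_0(X_\delta)=L_\delta$. Hence, with $x_{k+1}=X_{(k+1)\delta}-X_{k\delta}$,
\begin{equation}\label{exact}
\widehat\psi_{k+1}=\widehat\psi_k\,\ell_0(x_{k+1})+\int\ell_s(x_{k+1})\,G_k(\d s),\qquad\widehat\psi_0=\psi_0=\P(\zeta=0).
\end{equation}

Let $\KK$ be the class of bounded, Lipschitz, concave, nondecreasing functions from $[0,\infty)$ to $[0,\infty)$. The next lemma is the usual backward induction; compare \cite{Day}.

\begin{Lemma}\label{lem:dp}
Put $v_k=0$ when $a_k=0$, and otherwise
\begin{equation}\label{dp}
v_k(y)=\min\big\{a_k,\ c\delta y+q_k+\E^\infty v_{k+1}(yL_\delta+Z_k)\big\}.
\end{equation}
Then $v_k\in\KK$ and $U_\delta(\zeta)=v_0(\psi_0)$. For some constants $A_k$ it is optimal to stop at the first $k\delta$ with $\psi_k\ge A_k$. The same holds for $\overline V_\delta$ with $\widehat Z_k,\widehat\psi_k$ in place of $Z_k,\psi_k$.
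\end{Lemma}

Now take $\zeta=\theta$ and $\delta=h$. The GSR statistic of \cite{KP}, defined there for $h=1$, is
\begin{equation}\label{gsr}
\widetilde\psi_{k+1}=(\widetilde\psi_k+g_k)\,\ell_0(x_{k+1}),\qquad\widetilde\psi_0=G(0),\qquad g_k=hG'(kh).
\end{equation}
Unlike \eqref{exact}, it treats a change inside an interval as a change at the left endpoint. Let $\widetilde V_h$ be the infimum of the risks of the rules $h\inf\{k:\widetilde\psi_k\ge A_k\}$ over all sequences $A_k\in[0,\infty]$. The rule of \cite{KP} is one of these.

\begin{Thm}\label{thm3}
In every Esscher model,
\[
\liminf_{h\to\infty}\ \sup_{G,\,c>0}\frac{\widetilde V_h-V^*}{ch}\ \ge\ 1+\frac JI\ >\ \kappa ,
\]
where $G$ runs over the smooth priors of Theorem \ref{thm2}. The same holds with $g_k=G((k+1)h)-G(kh)$ in \eqref{gsr}.
\end{Thm}

\section{Examples}\label{sec:ex}

\subsection{Brownian motion}
Without jumps, $\Lambda(u)=\frac12u\cdot\Sigma u$, $r=\Sigma z$ and $I=J=B/2$. The minimum in \eqref{kappa} is attained at $u=z/2$, so
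\[
\kappa=\tfrac54,\qquad 1+J/I=2,
\]
in every dimension. For step $h$, the likelihood ratio in \eqref{exact} is
\begin{equation}\label{ell}
\ell_s(x)=\exp\{f\,z\cdot x-\tfrac12f^2Bh\},\qquad f=1-s/h .
\end{equation}
So an increment containing a post-change period of length $fh$ is worth only a period of length $f^2h$ of continuous observation. The constant $\frac54$ is $1+\max_f(f-f^2)$.

\subsection{Brownian motion with downward gamma jumps}\label{ex:gamma}
Let $d=1$, let $a>0$, and let $\nu^\infty(\d y)=|y|^{a-1}e^y\,\d y/\Gamma(a)$ on $y<0$. For $u>-1$,
\[
\Lambda(u)=\tfrac12\sigma^2u^2+(1+u)^{-a}-1+au .
\]
For the Esscher change with parameter $z>0$ we have $r=\Lambda'(z)$, $I=zr-\Lambda(z)$ and $\kappa=1+\Lambda(I/r)/I$. Take $\sigma=z^{-2}$ and let $z\to\infty$. Then $r\to a$, $I\to1$, $J\to\infty$ and
\[
\kappa\to1+(1+1/a)^{-a}.
\]
The right side tends to $2$ as $a\downarrow0$, which completes the proof of Corollary \ref{cor1}. For exponential jumps ($a=1$) we get $\kappa\to\frac32$, while the GSR lower bound $1+J/I$ tends to infinity.

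\subsection{A coordinate that matters only after sampling}
Let $d=2$ and $\nu^\infty(\d y)=e^{y_1+y_2}\d y$ on $(-\infty,0)^2$, a jump law considered in \cite{KP}. Take the Esscher change with $z=(t,0)$ and $\sigma=t^{-2}\,\mathrm{Id}$, $t>0$. The first coordinate is the model of Section \ref{ex:gamma} with $a=1$. The process $L$ depends on this coordinate alone, so discarding the second coordinate does not change $V^*$.

As $t\to\infty$ we have $r\to(1,1)$ and $I\to1$. The choice $u=(I/(2r_1),I/(2r_2))$ in \eqref{kappa} gives
\[
\limsup_{t\to\infty}\kappa\le1+\big(\tfrac23\big)^2=\tfrac{13}9<\tfrac32 .
\]
Thus, for large $t$ and $h$, a coordinate that is useless in continuous time strictly lowers the price of sampling.

\section{Consequences for annual life tables}\label{sec:mort}

Theorem \ref{thm1} can be restated without the cost $c$. Allow independent randomization. Let $D(\alpha)$ be the infimum of $\E(\tau-\theta)^+$ subject to $\P(\tau<\theta)\le\alpha$ under continuous observation. Let $D_h(\alpha)$ be the same infimum for sampled data and alarms on the grid.

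\begin{Cor}\label{cor2}
For every prior and every $\alpha\in(0,1)$, we have $D_h(\alpha)\le D(\alpha)+2h$ in an Esscher model, and $D_h(\alpha)\le D(\alpha)+\frac54h$ without jumps.
\end{Cor}

In \cite{KP} the detrended log-mortality of men and women is modeled by a two-dimensional Brownian motion, and $h$ is one year. Within that model, at a given false alarm probability, continuous monitoring can shorten the optimal mean delay by at most fifteen months. With Esscher jumps the bound is two years. Neither figure depends on the prior or on the parameter values, provided these are known. The lower bounds of Theorems \ref{thm2} and \ref{thm3} concern strong signals and unfavourable priors. They do not measure the loss for the particular calibration and exponential prior used in \cite{KP}.

\section{Proofs}\label{sec:proofs}

We use four elementary facts.

{\it Law of large numbers.} The $L^1$ law of large numbers for $X^\infty$ and $X^0$ gives
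\begin{equation}\label{lln}
\sup_{s\ge0}\ \sup_{t\le T}\ \E^{(s)}\big|X_t-r(t-s)^+\big|=o(T),\qquad T\to\infty .
\end{equation}

{\it Truncation.} Let $T$ be a multiple of $h$. The risk of $\tau\wedge T$ for the change point $\theta\wedge T$ is at most the risk of $\tau$ for $\theta$. A rule $\tau\le T$ has risks for $\theta$ and for $\theta\wedge T$ that differ by at most $\P(\theta>T)$. Hence $V^*(\theta\wedge T)\le V^*(\theta)$ and $\overline V_h(\theta)\le\overline V_h(\theta\wedge T)+\P(\theta>T)$. It therefore suffices to prove the uniform upper bounds for bounded $\theta$.

{\it Coupling.} Under \eqref{E} there are processes $X^{(s)}$ with laws $\P^{(s)}$, $s\in[0,\infty]$, such that
\begin{equation}\label{coupling}
t\mapsto z\cdot\big(X^{(s)}_t-X^{(s')}_t\big)\quad\text{is nondecreasing whenever }s\le s'.
\end{equation}
Use one Brownian motion and three independent compound Poisson processes. The first has L\'evy measure $\nu^0\wedge\nu^\infty$ and is always active. The second has L\'evy measure $(\nu^\infty-\nu^0)^+$ and is active before $s$; its jumps satisfy $z\cdot y<0$. The third has L\'evy measure $(\nu^0-\nu^\infty)^+$ and is active after $s$; its jumps satisfy $z\cdot y>0$. Since also $z\cdot(b^0-b^\infty)=B>0$, \eqref{coupling} follows.

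{\it Concave functions.} For $v\in\KK$ let $v'$ be the right derivative and define a finite measure by $\varpi((x,\infty))=v'(x)$. Then
\begin{equation}\label{rep}
v(x)=v(0)+\int_{(0,\infty)}\min(x,b)\,\varpi(\d b).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:dp}]
Let $\tau=n\delta$ be a rule with values on the grid. Then
\[
(\tau-\zeta)^+=\sum_{k\ge0}\mathbf 1_{\{n>k\}}\Big(\delta\mathbf 1_{\{\zeta\le k\delta\}}+((k+1)\delta-\zeta)\mathbf 1_{\{\zeta\in\CC_k\}}\Big).
\]
For an event $F$ observed by time $k\delta$ we have $\P(F,\zeta\le k\delta)=\E^\infty[\psi_k;F]$, and $\P^{(s)}(F)=\P^\infty(F)$ for $s>k\delta$. Therefore
\[
\RR(\tau)=\E^\infty\Big[a_n+\sum_{k<n}(c\delta\psi_k+q_k)\Big].
\]
Under $\P^\infty$, given the past and $\psi_k=y$, the variable $\psi_{k+1}$ has the law of $yL_\delta+Z_k$. It is optimal to stop once $a_k=0$, so backward induction gives \eqref{dp}. The recursion preserves $\KK$. The second entry of the minimum is continuous and increasing in $y$, so each stopping set is a half-line. For sampled data the argument is the same, by \eqref{exact}.
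\end{proof}

The next lemma bounds the cost of moving the change point.

\begin{Lemma}\label{lem:move}
Assume \eqref{E}. Let $\theta$ be bounded, and let $\eta$ be a function of $\theta$ with $\theta\le\eta\le\theta+t_0$ for a constant $t_0$. Then for every $\delta>0$,
\[
U_\delta(\eta)+c\,\E(\eta-\theta)\le V^*(\theta)+c(t_0+\delta).
\]
\end{Lemma}

\begin{proof}
Take any rule for $\theta$, apply it to $(X_{t_0+t}-X_{t_0})_{t\ge0}$, add $t_0$, and postpone the alarm to the next multiple of $\delta$. This shows that $U_\delta(\theta+t_0)\le V^*(\theta)+c\delta$.

Let $\tau$ be the optimal threshold rule for $U_\delta(\theta+t_0)$, and use it when the change point is $\eta$. Its false alarm probability does not increase, since $\P^{(s)}(\tau<s)=\P^\infty(\tau<s)$ is nondecreasing in $s$. Given $\theta$, let $\tau_1$ and $\tau_2$ be its values on the coupled paths $X^{(\eta)}$ and $X^{(\theta+t_0)}$. Each $\psi_k$ is nondecreasing in the increments of $z\cdot X$, so $\tau_1\le\tau_2$ by \eqref{coupling}. Hence
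\[
(\tau_1-\eta)^+\le(\tau_2-\theta-t_0)^++(\theta+t_0-\eta),
\]
and so $U_\delta(\eta)\le U_\delta(\theta+t_0)+c\,\E(\theta+t_0-\eta)$. Combining the two bounds proves the lemma.
\end{proof}

In the proofs of the upper bounds, $\theta$ is bounded, the symbols $\CC_k,G_k,a_k,q_k,\widehat Z_k$ refer to $\theta$ and the step $h$, and $m_k=\P(\theta\in\CC_k)$. Suppose that functions $v_k\in\KK$ and numbers $e_k\ge0$ satisfy
\begin{equation}\label{super}
\min\big\{a_k,\ chy+q_k+\E^\infty v_{k+1}(yL_h+\widehat Z_k)\big\}\le v_k(y)+e_k\qquad\text{for all }k,y .
\end{equation}
Then Lemma \ref{lem:dp} and backward induction give
\begin{equation}\label{verif}
\overline V_h\le v_0(G(0))+\sum_ke_k .
\end{equation}
We shall choose a map $\eta$ on $(0,h]$ with $s\le\eta(s)\le h$ and extend it by $\eta(0)=0$ and $\eta(kh+s)=kh+\eta(s)$. We also write $\eta$ for the change point $\eta(\theta)$. For step $h$ it has the same $a_k$ and the same atom at zero as $\theta$, and its variable $Z_k$ is
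\[
Z^\eta_k=\int\frac{L_h}{L_{\eta(s)}}\,G_k(\d s).
\]

\begin{proof}[\bf Proof of Theorem \ref{thm1}(a) and (b)]
Suppose that $\eta(s)-s\le t_0$ and that
\begin{equation}\label{cx}
\E^\infty v(yL_h+\widehat Z_k)\le\E^\infty v(yL_h+Z_k^\eta)\qquad\text{for all }v\in\KK,\ y\ge0,\ k\geq 0 .
\end{equation}
Then the functions \eqref{dp} for $U_h(\eta)$ satisfy \eqref{super} with $e_k=c\,\E[\eta-\theta;\theta\in\CC_k]$. By \eqref{verif} and Lemma \ref{lem:move},
\[
\overline V_h\le U_h(\eta)+c\,\E(\eta-\theta)\le V^*+c(t_0+h).
\]
It remains to obtain \eqref{cx} with $t_0=h$ in case (a) and with $t_0=h/4$ in case (b).

(a) Take $\eta(s)=h$, so that $Z^\eta_k=m_k$. Put $\xi=yL_h+m_k$. This is a function of $X_h$, so concavity gives
\[
\E^\infty v(yL_h+\widehat Z_k)-\E^\infty v(\xi)\le\E^\infty\big[v'(\xi)(\widehat Z_k-m_k)\big]=\int\big(\E^{(s)}v'(\xi)-\E^\infty v'(\xi)\big)\,G_k(\d s).
\]
The integrand is nonpositive by \eqref{coupling}, because $v'(\xi)$ is nonincreasing in $z\cdot X_h$.

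(b) With $f=1-s/h$ take $\eta(s)=h-f^2h$. Then $0\le\eta(s)-s=(f-f^2)h\le h/4$. By \eqref{ell}, the variables $\ell_s(X_h)$ and $L_h/L_{\eta(s)}$ have the same lognormal law under $\P^\infty$. Moreover, $L_h$ and all the $\ell_s(X_h)$ are nondecreasing functions of the single Gaussian variable $z\cdot X_h$.

Put $\widehat S=yL_h+\widehat Z_k$ and $S=yL_h+Z^\eta_k$, and fix $b>0$. Let $F=\{S>b\}$, and let $\widehat F$ be an event of the form $\{z\cdot X_h>x\}$, $x\in[-\infty,\infty]$, with the same $\P^\infty$-probability. Among events of a given probability, the integral of a random variable is largest on its upper tail, and this maximum depends only on its law. Hence
\[
\E^\infty[L_h;F]\le\E^\infty[L_h;\widehat F],\qquad \E^\infty[L_h/L_{\eta(s)};F]\le\E^\infty[\ell_s(X_h);\widehat F].
\]
It follows that
\[
\E^\infty(S-b)^+=\E^\infty[S-b;F]\le\E^\infty[\widehat S-b;\widehat F]\le\E^\infty(\widehat S-b)^+ .
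\]
Since $S$ and $\widehat S$ have equal means, $\E^\infty\min(\widehat S,b)\le\E^\infty\min(S,b)$. Now \eqref{rep} gives \eqref{cx}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}(c)]
Let $\ell=\E^\infty[L_h\mid X_h]$ and $I_h=h^{-1}\E^\infty[\ell\log\ell]$. We have $hI=\E^\infty[L_h\log L_h]<\infty$. By Jensen's inequality $I_h\le I$, and equality forces $Y_h=g(X_h)$ a.s.\ for some Borel function $g$.

Suppose that equality holds. Given that there is no jump in $[0,h]$, the vector $X_h$ has a positive density and $Y_h=z\cdot X_h-Kh$. Hence $g(y)=z\cdot y-Kh$ for Lebesgue-almost all $y$. The unconditional law of $X_h$ is absolutely continuous, so the sum in \eqref{Y} vanishes a.s.\ at $t=h$. On the event of exactly one jump this yields \eqref{E}, contrary to assumption. Thus $I_h<I$.

Put $l=\log(1/c)$. It suffices to show that, as $c\downarrow0$,
\begin{equation}\label{first}
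V^*\le(1+o(1))\frac{cl}{I+\lambda},\qquad V_h\ge(1+o(1))\frac{cl}{I_h+\lambda}.
\end{equation}
These are first-order estimates of the kind proved in \cite{TV,BT}. We give the argument because the change need not lie on the grid.

For the first bound let $\psi_k=\int_{[0,k]}(L_k/L_s)\,\d G(s)$, and stop at the first integer $k$ with $c\psi_k\ge1-G(k)$. The false alarm probability is
\[
\sum_k(1-G(k))\P^\infty(\tau=k)\le c\sum_k\E^\infty[\psi_k;\tau=k]\le c .
\]
Let $n=\lfloor\theta\rfloor+1$. For $k\geq n$ we have $\psi_k\ge\psi_nL_k/L_n$, so the rule has stopped by the time that
\[
Y_k-Y_n+\lambda(k-n)\ge l+(\log\psi_n)^- .
\]
The left side is a random walk with mean step $I+\lambda$, independent of $(\theta,\psi_n)$. By Jensen's inequality,
\[
\log\psi_n\ge\log G(1)+\frac1{G(1)}\int_{[0,1]}(Y_n-Y_s)\,\d G(s),
\]
so $(\log\psi_n)^-$ is integrable, because $I$, $J$ and $\E\theta$ are finite. For a random walk with finite positive mean step, the mean passage time over a high level is asymptotic to the level divided by the mean step \cite[Chap.~3]{Gut}. This gives the first bound in \eqref{first}.

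For the second bound we may consider only sampled rules with $\RR(\tau)\le cl^2$. Fix $\eps>0$ and put $T=l/(I_h+\lambda+2\eps)$. Then
\[
(1-x)e^{-\lambda T}\P^\infty(\tau\le T)\le cl^2 .
\]
For fixed $s$, the log-likelihood ratio of the samples up to time $T$ is $I_hT+o(T)$ in $\P^{(s)}$-probability. Therefore, uniformly over these rules,
\[
\P^{(s)}(\tau\le T)\le o(1)+e^{(I_h+\eps)T}\P^\infty(\tau\le T)\le o(1)+\frac{l^2e^{-\eps T}}{1-x}\to0 .
\]
Integrating over $s$ gives $\E(\tau-\theta)^+\ge(1-o(1))T$. Letting $\eps\downarrow0$ completes the proof.
\end{proof}

For the upper bound in Theorem \ref{thm2} we need an approximate version of \eqref{cx}. Assume \eqref{E}, fix an integer $N\geq 1$, put $\delta=h/N$, and let $\lceil\cdot\rceil_\delta$ denote rounding up to a multiple of $\delta$. Take
\begin{equation}\label{eta}
\eta(s)=\min\big\{h,\ \lceil s+(\kappa-1)h+\delta\rceil_\delta\big\},\qquad 0<s\le h .
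\end{equation}
The comparison will hold for those $v\in\KK$ that satisfy
\begin{equation}\label{slope}
v'(x)-v'(x')\le Cc\,\big(h+\log(x'/x)\big),\qquad 0<x\le x' .
\end{equation}

\begin{Lemma}\label{lem:cell}
For each $C$ there is a function $\eps(h)\geq 0$, depending only on the model, $N$ and $C$, and tending to $0$ as $h\to\infty$, such that
\[
\E^\infty v(yL_h+\widehat Z_k)\le\E^\infty v(yL_h+Z^\eta_k)+ch\,m_k\,\eps(h)
\]
for all $h\ge1$, $y\ge0$, $k\geq 0$ and all $v\in\KK$ satisfying \eqref{slope}.
\end{Lemma}

\begin{proof}
Write $m=m_k$ and assume $m>0$. Call $s$ {\it early} if $\eta(s)<h$ and {\it late} otherwise. Let $m_{\rm l}$ be the $G_k$-mass of the late points. Put
\[
R=yL_h+m_{\rm l},\qquad S=R+\int_{\rm early}\frac{L_h}{L_{\eta(s)}}\,G_k(\d s)=yL_h+Z_k^\eta,\qquad Q=\max_{0\le j\le N}\frac{L_h}{L_{j\delta}} .
\]
Then $Q\ge1$ and $S\le R+mQ$. Concavity gives $v(S)\ge v(R)+(S-R)v'(S)$, and hence
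\begin{equation}\label{lowtan}
\E^\infty v(S)\ge\E^\infty v(R)+\int_{\rm early}\E^{(\eta(s))}v'(S)\,G_k(\d s).
\end{equation}
Let $u$ be a minimizer in \eqref{kappa}, so that $u\cdot r=I$ and $\Lambda(u)=(\kappa-1)I$. Define the following functions of $X_h$:
\[
M=\exp\{u\cdot X_h-h\Lambda(u)-I\delta/2\},\qquad \widetilde Z=m\max(M,1/h),\qquad\xi=R+\widetilde Z .
\]
Note that $\E^\infty M=e^{-Ih/(2N)}$. Bounding $v$ by its tangent at $\xi$, we obtain
\begin{multline}\label{uptan}
\E^\infty v(yL_h+\widehat Z_k)\le\E^\infty\big[v(\xi)-\widetilde Zv'(\xi)\big]\\
+\int_{\rm late}\big(\E^{(s)}v'(\xi)-\E^\infty v'(\xi)\big)\,G_k(\d s)+\int_{\rm early}\E^{(s)}v'(\xi)\,G_k(\d s).
\end{multline}
We compare the three terms with \eqref{lowtan}. All error terms below depend only on the model, $N$, $C$ and $h$.

{\it First term.} For $0<t\le1$ we have $(R+\widetilde Z)/(R+t\widetilde Z)\le1/t$. So \eqref{slope} gives
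\[
v(\xi)-\widetilde Zv'(\xi)-v(R)=\widetilde Z\int_0^1\big(v'(R+t\widetilde Z)-v'(R+\widetilde Z)\big)\d t\le Cc(h+1)\widetilde Z .
\]
Since $\E^\infty\widetilde Z\le m(\E^\infty M+1/h)$, the first term is at most $\E^\infty v(R)+cm\,o(h)$.

{\it Second term.} Put $\xi_0=R+m/h$, so that $1\le\xi/\xi_0\le\max(1,hM)$. By \eqref{coupling},
\[
\E^{(s)}v'(\xi)\le\E^{(s)}v'(\xi_0)\le\E^\infty v'(\xi_0).
\]
The integrand is therefore at most
\[
\E^\infty[v'(\xi_0)-v'(\xi)]\le Cc\,\E^\infty[h+\log(hM);hM>1]\le Cc(h+1)h\,\E^\infty M=c\,o(h).
\]

{\it Third term.} Fix an early $s$. Evaluate $R,M,\xi$ on $X^{(s)}$, and let $R^\circ,S^\circ,Q^\circ$ be the values of $R,S,Q$ on the coupled path $X^{(\eta(s))}$. Then $R\ge R^\circ$ by \eqref{coupling}. If $M\ge Q^\circ$, then $\xi\ge S^\circ$, and so $v'(\xi)\le v'(S^\circ)$. In every case $S^\circ/\xi\le hQ^\circ$. Thus
\begin{equation}\label{bad}
\E^{(s)}v'(\xi)-\E^{(\eta(s))}v'(S)\le Cc\,\E\big[h+\log(hQ^\circ);\,M<Q^\circ\big].
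\end{equation}
By \eqref{lln}, with errors that are $o(h)$ in $L^1$ uniformly in $s$,
\[
\log M=I\big(h-s-(\kappa-1)h-\delta/2\big)+o(h),\qquad\log Q^\circ=I(h-\eta(s))+o(h).
\]
Since $s$ is early, \eqref{eta} shows that the main term of $\log M$ exceeds that of $\log Q^\circ$ by at least $Ih/(2N)$. Hence $\P(M<Q^\circ)\to0$ uniformly. The $L^1$ estimate for $\log Q^\circ$ then shows that the right side of \eqref{bad} is $c\,o(h)$.

Inserting the three estimates in \eqref{uptan} and using \eqref{lowtan} proves the lemma.
\end{proof}

We now construct functions to which Lemma \ref{lem:cell} applies. Let $w_j$ be the functions \eqref{dp} for the change point $\eta$ given by \eqref{eta} and the fine step $\delta$. Since $\eta$ takes values on the fine grid, the recursion reads
\begin{equation}\label{fine}
w_j(y)=\min\big\{\alpha_j,\ c\delta y+\E^\infty w_{j+1}(yL_\delta+p_j)\big\},\qquad\alpha_j=\P(\eta>j\delta),\quad p_j=\alpha_j-\alpha_{j+1}.
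\end{equation}
Note that $\alpha_{kN}=a_k$. Define $v_k\in\KK$ by
\begin{equation}\label{vk}
v_k(y)=\min\{a_k,\ w_{kN}(y)+chy\}.
\end{equation}

\begin{Lemma}\label{lem:ref}
{\rm(i)} There is a constant $C$, depending only on the model, such that all the $v_k$ in \eqref{vk} satisfy \eqref{slope} once $h$ exceeds a bound depending only on the model and $N$.

{\rm(ii)} For all $k$ and $y$, \ $\E^\infty v_{k+1}(yL_h+Z^\eta_k)\le w_{kN}(y)+c\,\E[\eta-kh;\theta\in\CC_k]$.
\end{Lemma}

\begin{proof}
(i) Put $\TT w(y)=c\delta y+\E^\infty w(yL_\delta)$. We claim that $w_j\le\TT w_j$ for all $j$. This is clear when $w_j=0$. Assume it for $w=w_{j+1}$, and let $g(y)=w(y+p_j)$. For $y>0$ put $x=y+p_j$. Since $yL_\delta+p_j=\frac yx(xL_\delta)+\frac{p_j}xx$, concavity gives
\[
\TT g(y)\ge\frac yx\,\TT w(x)+\frac{p_j}x\,w(x)\ge w(x)=g(y),
\]
and $\TT g(0)=g(0)$. Also $g\le\alpha_{j+1}\le\alpha_j$. Hence $g\le\min\{\alpha_j,\TT g\}=w_j$, and so $w_j\le\TT g\le\TT w_j$. This proves the claim.

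Let $\beta=-\log\E^\infty L_1^{1/2}>0$, and take $h\ge1$ so large that $e^{-\beta\delta/2}\le\frac12$. For $x<b\le xe^{\beta\delta}$,
\[
\E^\infty\min(xL_\delta,b)\le\sqrt{xb}\,e^{-\beta\delta}\le x/2 .
\]
For every $b$, Jensen's inequality gives $\E^\infty\min(xL_\delta,b)\le\min(x,b)$. So the claim and \eqref{rep}, applied to $w=w_{kN}$, yield
\[
c\delta x\ge w(x)-\E^\infty w(xL_\delta)\ge\frac x2\big(w'(x)-w'(xe^{\beta\delta})\big).
\]
Iterating,
\begin{equation}\label{wslope}
w'(x)-w'(x')\le2c\delta+\frac{2c}\beta\log\frac{x'}x,\qquad0<x\le x' .
\end{equation}
Let $y_*\ge0$ solve $w(y_*)+chy_*=a_k$. Then $v_k'=w'+ch$ on $[0,y_*)$ and $v_k'=0$ on $[y_*,\infty)$. So \eqref{slope} follows from \eqref{wslope} unless $x<y_*\le x'$. In that case
\[
y_*w'(2y_*)\le w(2y_*)-w(y_*)\le a_k-w(y_*)=chy_*,
\]
and therefore
\[
v_k'(x)-v_k'(x')=w'(x)+ch\le w'(x)-w'(2y_*)+2ch\le4ch+\frac{2c}\beta\log\frac{2x'}x .
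\]

(ii) Put $y_0=y$ and $y_{j+1}=y_jL_{(j+1)\delta}/L_{j\delta}+p_{kN+j}$, so that $y_N=yL_h+Z^\eta_k$. Let $n$ be the first $j<N$ with $w_{kN+j}(y_j)=\alpha_{kN+j}$, and let $n=N$ if there is none. By \eqref{fine},
\[
w_{kN}(y)=\E^\infty\Big[c\delta\sum_{j<n}y_j+w_{kN+n}(y_n)\Big].
\]
On $\{n<N\}$ we have $v_{k+1}(y_N)\le a_{k+1}\le w_{kN+n}(y_n)$. On $\{n=N\}$ we have $v_{k+1}(y_N)\le w_{kN+n}(y_n)+chy_N$. Finally, for each $j<N$,
\[
\E^\infty[y_N;n=N]\le\E^\infty[y_N;n>j]\le\E^\infty[y_j;n>j]+\alpha_{kN+j}-a_{k+1}.
\]
Multiplying by $c\delta$ and summing over $j<N$ gives
\[
ch\,\E^\infty[y_N;n=N]\le c\delta\,\E^\infty\sum_{j<n}y_j+c\,\E[\eta-kh;\theta\in\CC_k].
\]
Together these prove (ii).
\end{proof}

Both remaining lower bounds use the same family of priors. Fix an integer $n\ge2$ and a number $\gamma>0$. For large $h$ and a point $s_0\in(2,h)$, take
\begin{equation}\label{prior}
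c=e^{-\gamma h},\qquad\P(\theta\le1)=\P(nh<\theta\le nh+1)=\frac1h,\qquad\P(s_0-1\le\theta\le s_0)=1-\frac2h .
\end{equation}
We choose $G$ smooth on $[0,\infty)$ with $G(0)>0$ and $G'(0)>0$.

\begin{Lemma}\label{lem:cont}
Under \eqref{prior}, $\limsup_{h\to\infty}V^*/(ch)\le\gamma/I$.
\end{Lemma}

\begin{proof}
Fix $\eps>0$ and put $t_1=s_0+(\gamma/I+\eps)h$. Stop at $t_1$ if $L_{t_1}/L_{s_0}\ge1/c$, and otherwise at $\max(t_1,nh+1)$. By Markov's inequality under $\P^\infty$, the false alarm probability is at most $c$. The delay is always $O(h)$. By the law of large numbers it is at most $(\gamma/I+\eps)h+1$ with probability tending to one.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
{\it Upper bound.} Recall that $q_k=c\,\E[(k+1)h-\theta;\theta\in\CC_k]$. By Lemmas \ref{lem:cell} and \ref{lem:ref}, for large $h$ the functions \eqref{vk} satisfy \eqref{super} with
\[
e_k=ch\,m_k(1+\eps(h))+c\,\E[\eta-\theta;\theta\in\CC_k].
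\]
Also $v_0(G(0))\le U_\delta(\eta)+chG(0)$ and $\sum_km_k=1-G(0)$. Apply \eqref{verif}, and then Lemma \ref{lem:move} with $t_0=(\kappa-1)h+2\delta$:
\[
\overline V_h\le U_\delta(\eta)+c\,\E(\eta-\theta)+ch(1+\eps(h))\le V^*+ch\Big(\kappa+\frac3N+\eps(h)\Big).
\]
This is uniform in $G$ and $c$. Letting $h\to\infty$ and then $N\to\infty$ gives $\limsup\overline\Pi(h)/h\le\kappa$.

{\it Lower bound.} We first choose the position of the change within its interval. The function $H(t)=\inf\{\Lambda(u):u\cdot r=t\}$ is convex and nonnegative, with $H(0)=0$, $H(I)=(\kappa-1)I>0$ and $H(I+J)\le J$. So it has a subgradient $f$ at $I$, and
\[
0<H(I)/I\le f\le(J-H(I))/J<1 .
\]
The Legendre transform $\Lambda^*$ of $\Lambda$ satisfies
\[
\rho:=\Lambda^*(fr)=\sup_t\,(ft-H(t))=(1+f-\kappa)I .
\]
Fix $\gamma>\rho$, and take \eqref{prior} with $n=2$ and $s_0=(1-f)h$.

Next we compare the laws of $X_h$. Fix $\eps\in(0,\frac12)$ and let $O$ be the ball with centre $fhr$ and radius $\eps h$. By \eqref{lln}, $\P^{(s)}(X_h\in O)\to1$ uniformly in $s\in[s_0-1,s_0]$. Because of the Gaussian part, the Lebesgue density of $X_h$ under $\P^{(s)}$ is at most $(2\pi h)^{-d/2}(\det\Sigma)^{-1/2}$, which is at most $1$ for large $h$.

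Under $\P^\infty$ we use the lower bound in Cram\'er's theorem, which needs no moment assumption \cite[Sec.~6.1]{DZ}: for every open set $O'$ and every $x\in O'$,
\[
\liminf_{t\to\infty,\ t\in\mathbb N}t^{-1}\log\P^\infty(X_t/t\in O')\ge-\Lambda^*(x).
\]
With $t=\lfloor(1-\eps)h\rfloor$ this gives $\P^\infty(|X_t-ftr|<\eps t)\ge e^{-(\rho+\eps)h}$ for large $h$, and then $\eps h\le h-t\le2\eps h$. On this event every point of $O$ lies within $2(1+|r|)\eps h$ of $X_t$. With probability $e^{-\mu^\infty(h-t)}$ there is no jump in $(t,h]$, and then $X_h-X_t$ is Gaussian with mean $(h-t)b^\infty$ and covariance $(h-t)\Sigma$. Consequently, for large $h$, the density of $X_h$ under $\P^\infty$ is at least $e^{-(\rho+C_1\eps)h}$ on $O$, where $C_1$ depends only on the model. So, uniformly in $F\in\sigma(X_h)$ and $s\in[s_0-1,s_0]$,
\begin{equation}\label{converse}
\P^{(s)}(F)\le o(1)+e^{(\rho+C_1\eps)h}\,\P^\infty(F).
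\end{equation}
Choose $\eps$ so that $\rho+C_1\eps<\gamma$.

Let $\tau$ be any rule admitted in $V_h$ with $\RR(\tau)\le2ch$. The event $F=\{\tau<2h\}$ belongs to $\sigma(X_h)$. On $\{\theta>2h\}$ it is a false alarm, so $\P^\infty(F)\le2h^2e^{-\gamma h}$. By \eqref{converse}, with probability tending to one we have $\theta\le s_0$ and $\tau\ge2h$. Hence $\RR(\tau)\ge(1+f-o(1))ch$, uniformly over these rules. The remaining rules satisfy the same bound because $f<1$. By Lemma \ref{lem:cont},
\[
\liminf_{h\to\infty}\frac{\Pi(h)}h\ge1+f-\frac\gamma I .
\]
The right side tends to $\kappa$ as $\gamma\downarrow\rho$. Only smooth priors were used, and $\Pi\le\overline\Pi$, so the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
The strict inequality follows from \eqref{kappabounds}. For the other one, let $\chi(p)=\log\E^\infty L_1^p$. This function is strictly convex on $[0,1]$, vanishes at both endpoints, and has one-sided derivatives $-J$ and $I$ there. For $p\in(0,1)$ put $I_p=\chi'(p)\in(-J,I)$ and $\rho_p=pI_p-\chi(p)>0$. Convexity gives $-\chi(p)\le(1-p)I$, so
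\begin{equation}\label{rhop}
I-\rho_p\ge p(I-I_p).
\end{equation}
Let $n\ge2$ be the largest integer with $(n-1)(I-I_p)<I+J$, and take $\eps>0$ so small that
\begin{equation}\label{choice}
(n-1)(I-I_p+\eps)<I+J .
\end{equation}
Under the measure with density $e^{pY_t-t\chi(p)}$ with respect to $\P^\infty$, we have $Y_t/t\to I_p$ in probability. Hence, for large $t$,
\begin{equation}\label{tilt}
\P^\infty\big(Y_t>t(I_p-\eps)\big)\ge\tfrac12e^{-t(\rho_p+\eps)} .
\end{equation}

Take \eqref{prior} with this $n$, with $s_0=h-1$ and with $\gamma=(n-1)(\rho_p+2\eps)$. The prior has no mass in $(h-1,nh]$. For either choice of weights, $g_1=\dots=g_{n-1}=0$, and so $\widetilde\psi_k=(G(0)+g_0)L_{kh}$ for $1\le k\le n$. Thus, for any threshold rule $\tau$, there are constants $y_k\in[-\infty,\infty]$ such that
\[
\{\tau<nh\}=\bigcup_{0\le k<n}\{Y_{kh}\ge y_k\}.
\]
Suppose that $\RR(\tau)\le nch$. Then $\P^\infty(\tau<nh)\le nh^2e^{-\gamma h}$. For large $h$ this rules out stopping at time $0$, and by \eqref{tilt} it forces $y_k>kh(I_p-\eps)$ for $1\le k<n$. On the other hand, for $s\in[h-2,h-1]$ and $1\le k<n$, \eqref{lln} and \eqref{choice} give
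\[
Y_{kh}/h\to kI-(I+J)<k(I_p-\eps)
\]
in $\P^{(s)}$-probability, uniformly in $s$. So with probability tending to one, $\theta<h$ and $\tau\ge nh$, uniformly over these rules. It follows that $\widetilde V_h\ge(n-1-o(1))ch$.

By Lemma \ref{lem:cont} and \eqref{rhop}, the limit inferior in the theorem is at least
\[
(n-1)\,\frac{p(I-I_p)-2\eps}{I}.
\]
Let $\eps\downarrow0$ and then $p\uparrow1$. Since $I_p\uparrow I$, the choice of $n$ gives $(n-1)(I-I_p)\to I+J$, and the bound tends to $1+J/I$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
The function $D_h$ is convex and nonincreasing on $[0,1]$, finite on $(0,1]$, and zero at $1$. We may assume $D_h(\alpha)>0$. Then $D_h$ has a negative subgradient at $\alpha$, which we write as $-1/c$. For this $c$ we have $\alpha+cD_h(\alpha)\le\overline V_h$. Randomization does not lower a Bayes risk, so $V^*\le\alpha+cD(\alpha)$. Theorem \ref{thm1} now gives both inequalities.
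\end{proof}

\end{document}
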